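\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}

\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{\mathbf{var}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\hit}{hit}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\Op}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Extremes of the odd-occupancy process\\ in infinite urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are thrown independently into urns with probabilities $p_1\ge p_2\ge\dots$, and $U_k$ counts the urns holding an odd number of the first $k$ balls. For every sequence $(p_i)$ we show that the largest deviation of $U_k$ from its mean over $k\le n$ is given by an explicit maximisation problem with entropy constraints. The mean square error is at most an absolute constant times the expected number of occupied urns. In the slowly varying case $\theta=0$ with infinitely many urns, left open by Chebunin and Zuyev, this gives the first-order asymptotics of the maximum. It also shows that in this case no scaling of the centred process has a non-zero limit in the Skorokhod space. For $p_i\asymp\exp(-bi^\gamma)$ we obtain the finer behaviour typical of log-correlated fields. If $\gamma=1$, we locate the maximum up to a tight error, with a phase transition at $b=\log2$. If $0<\gamma<1$, we locate it up to the exact order of its fluctuations, with a correction given by the largest zero of the Airy function.
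\end{abstract}

\section{Introduction}

In the infinite urn scheme of Karlin~\cite{Karlin}, balls are thrown independently into urns $1,2,\dots$, and each ball lands in urn $i$ with probability $p_i$, where $p_1\ge p_2\ge\dots\ge0$ and $\sum_ip_i=1$. Write $J_i(n)$ for the content of urn $i$ after $n$ throws. Our subject is the odd-occupancy process
\[
U_n=\sum_{i\ge1}\one\{J_i(n)\text{ is odd}\}.
\]
It is also the Hamming distance from the origin of the random walk on $\bigoplus_{i\ge1}\mathbb Z_2$ that flips bit $i$ with probability $p_i$, see \cite{DE,MuZ}. Most limit theorems for the scheme assume Karlin's condition
\begin{equation}\label{al}
\alpha(x)=\#\{i:\ p_i\ge1/x\}=x^\theta L(x),\qquad\theta\in[0,1],
\end{equation}
with $L$ slowly varying.

For $\theta>0$ the paths of $U$ are described by a functional central limit theorem (FCLT). It is due to Durieu and Wang~\cite{DW} for $\theta\in(0,1)$. Chebunin and Zuyev~\cite{CZ}, building on \cite{CK}, covered $\theta\in(0,1]$ jointly with the number of occupied urns and the missing mass; see also \cite{GW}. They left the case $\theta=0$ open, and pointed out that growth of the variance need not give tightness there. For $\theta=0$, FCLTs have since been obtained under de Haan type conditions for the number of occupied urns and for the small counts \cite{IKK,IK}. These results do not cover $U$.

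The reason can be seen from the covariance. Let the balls arrive at the jumps of a Poisson process $\Pi$ of rate 1, and put $U(t)=U_{\Pi(t)}$ and $\mu(t)=\E U(t)=\frac12\sum_i(1-e^{-2p_it})$. As computed in \cite{CZ}, $\cov(U(s),U(t))=\frac12(\mu(t+s)-\mu(|t-s|))$. For geometric frequencies $p_i\asymp e^{-bi}$ this equals
\[
\frac1{4b}\log\frac{1+t+s}{1+|t-s|}+O(1).
\]
Thus $U$ is a non-Gaussian log-correlated field. Gaussian fields with kernels of this kind were obtained by Wang~\cite{Wang} as limits of bi-fractional Brownian motions and of aggregated models. For such a field, the basic question about the paths is the size of the extremes
\[
D_n^\pm=\max_{0\le k\le n}\pm(U_k-\E U_k).
\]
Our aim is to answer this question, starting with no assumption at all on $(p_i)$. We know of no earlier asymptotics for $D_n^\pm$ when $\theta=0$.

For $x\in[0,1]$ and $T>0$ define
\begin{gather*}
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad
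\sigma_T^2=\sum_{i\ge1}\min(1,Tp_i),\\
H_T=\max\Big\{\sum_{i=1}^{\alpha(T)}x_i:\ x_i\in[0,1],\ \ \sum_{j=i}^{\alpha(T)}I(x_j)\le\log(Tp_i)\ \text{ for all }i\le\alpha(T)\Big\}.
\end{gather*}
Up to absolute constant factors, $\sigma_n^2$ is both the expected number of occupied urns and the variance of the single value $U(n)$. Our main result is the following.

\begin{Th}\label{Th1}
There is an absolute constant $C$ such that for every sequence $(p_i)$, every $n\ge1$ and either sign,
\[
\E\big(D_n^\pm-\tfrac12H_n\big)^2\le C\sigma_n^2 .
\]
\end{Th}

The order of the error cannot be improved in general, since for $\theta\in(0,1)$ the FCLT gives $D_n^\pm/\sigma_n$ a non-degenerate limit law. For $\theta=0$ the main term always dominates.

\begin{Cor}\label{Cor}
Let \eqref{al} hold with $\theta=0$ and let all $p_i$ be positive. Then $H_n/\sigma_n\to\infty$, and for all $0\le s<t\le1$ and either sign,
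\[
\frac2{H_n}\max_{sn\le k\le tn}\pm(U_k-\E U_k)\to1\quad\text{in probability.}
\]
If $a_n>0$ and $(U_{[nt]}-\E U_{[nt]})/a_n$ converges in law along a subsequence in the Skorokhod space $D[0,1]$, then the limit is identically zero.
\end{Cor}

So no additional condition on $(p_i)$ extends the FCLT of \cite{CZ} to $\theta=0$.

For the standard examples with $\theta=0$ we go well below the scale $\sigma_n$. Suppose that
\begin{equation}\label{weib}
p_i\asymp\exp(-bi^\gamma),\qquad b>0,\quad0<\gamma\le1,
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. We write $O_\P(1)$ for a tight sequence and put
\[
d_T=(2\gamma b^{1/\gamma})^{-1/2}(\log T)^{(1-\gamma)/(2\gamma)},
\]
so that $d_n\asymp\sigma_n/\sqrt{\log n}$.

\begin{Th}\label{Th2}
Let \eqref{weib} hold with $\gamma=1$. If $b<\log2$, define $x\in(0,1)$ by $I(x)=b$. Then, for either sign,
\[
D_n^\pm=O_\P(1)+\begin{cases}
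\dfrac{x}{2b}\log n-\dfrac{3}{4\artanh x}\log\log n,& b<\log2,\\[3mm]
\dfrac1{2b}\log n-\dfrac{1}{\log2}\log\log\log n,& b=\log2,\\[3mm]
\dfrac1{2b}\log n,& b>\log2.
\end{cases}
\]
\end{Th}

The value $b=\log 2$ is also the threshold for recurrence of the bit-flipping walk \cite{DE,MuZ}.

Now let $\gamma<1$ and $h_i=b\gamma i^{\gamma-1}$. Whenever $h_i<\log2$, define $x_i\in(0,1)$ by $I(x_i)=h_i$, and put $\lambda_i=\artanh x_i$. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. Set
\begin{equation}\label{Q}
Q_T=\sum_ix_i-a\sum_i\Big(\frac{1-x_i^2}{2\lambda_i}\Big)^{1/3}\Big(\frac{\lambda_i}{\lambda_{i+1}}-1\Big)^{2/3},
\end{equation}
where both sums run over the $i\le\alpha(T)$ with $h_i<\log2$.

\begin{Th}\label{Th3}
Let \eqref{weib} hold with $0<\gamma<1$. Then, for either sign, the sequence $(2D_n^\pm-Q_n)/d_n$ is tight. The scale $d_n$ is exact: for every $y$,
\[
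\liminf_{n\to\infty}\P(2D_n^\pm\ge Q_n+yd_n)>0 .
\]
For $\gamma\le1/2$ the first statement takes the form
\begin{equation}\label{explicit}
\frac{D_n^\pm}{d_n}=\frac{2\gamma}{1+\gamma}\log n-\frac{3a\gamma}{3-\gamma}\Big(\frac{1-\gamma}{2\gamma}\Big)^{2/3}(\log n)^{1/3}+O_\P(1).
\end{equation}
\end{Th}

Theorems \ref{Th2} and \ref{Th3} assert tightness. We do not prove convergence in law.

The closest earlier results concern processes indexed by trees. The problem defining $H_T$ has the same form as the one for the ground state of the generalised random energy model \cite{BK} and for the speed of a time-inhomogeneous branching random walk \cite{Mallein}. The corrections in Theorem~\ref{Th2} are those known for branching random walks \cite{ABR,Bramson}. We import them through a comparison of hitting probabilities in the spirit of \cite{Lyons,PP}. Airy corrections for branching processes with decreasing variance were found in \cite{MaZ,Mallein,NRR}, and the barrier we use is modelled on those works. Maillard and Zeitouni \cite{MaZ} reached precision $O(1)$ for branching Brownian motion whose variance profile is smooth and bounded away from zero. These results do not give Theorem~\ref{Th3}: our process is not Gaussian, it is not indexed by a tree, and its variance profile vanishes at the finest scales.

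\section{Proof of Theorem~\ref{Th1}}

We first introduce a stationary version of the model and prove four lemmas. The letters $C,c$ denote positive constants that may change from line to line. In this section they are absolute, and in later sections they may depend on $(p_i)$. We shall use that $I$ is convex, that $x^2/2\le I(x)\le x^2$, and that for $x=\tanh\lambda$, $\lambda\ge0$, and $\eta=\pm1$,
\begin{equation}\label{tilt}
\log(1+x\eta)=\lambda(\eta-x)+I(x),\qquad\lambda^2(1-x^2)\le2I(x).
\end{equation}
The inequality follows from $I(\tanh\lambda)=\int_0^\lambda s\cosh^{-2}s\,ds$.

Let $\eta_1(t),\eta_2(t),\dots$ be independent stationary Markov chains on $\{-1,1\}$, where $\eta_i$ changes sign at rate $p_i$. Given $T>0$, put $m=\alpha(T)$, $r_i=Tp_i$ and
\[
S_T(t)=\sum_{i=1}^m\eta_i(t),\qquad S_T^*=\max_{0\le t\le T}S_T(t).
\]
Replacing one path $\eta_i(\cdot)$ changes $S_T^*$ by at most 2, so the Efron--Stein inequality gives
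\begin{equation}\label{ES}
\var S_T^*\le2m .
\end{equation}
The same bound holds for the maximum over any other interval.

The chain $\eta(t)=(\eta_1(t),\dots,\eta_m(t))$ is reversible for the uniform law on $\Omega=\{-1,1\}^m$. We treat functions on $\Omega$ as random variables under this law. Let $\F_i=\sigma(\eta_j:\ i<j\le m)$. \emph{Martingales for $(\F_i)$ run with $i$ decreasing from $m$}, that is, from slow urns to fast ones. A \emph{density} is a function $g\ge0$ on $\Omega$ with $\E g=1$, and we write $g_i=\E(g\mid\F_i)$. Let $\eta^i$ be $\eta$ with its $i$th sign reversed, and define
\begin{gather*}
\En(g)=1+\sum_{i=1}^m\frac{\E g_{i-1}^2-\E g_i^2}{r_i},\qquad
\Di(F)=\E F^2+\frac12\sum_{i=1}^mr_i\E\big(F(\eta^i)-F(\eta)\big)^2,\\
\hit(A)=\P(\eta(t)\in A\text{ for some }t\in[0,T]),\qquad A\subset\Omega .
\end{gather*}
Part (a) of the first lemma is a standard maximal inequality \cite{KV,LZ}. Part (b) is a Fourier second moment bound of the kind used in dynamical percolation~\cite{SS}.

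\begin{Lem}\label{Lhit}
\begin{itemize}
\item[(a)] $\E\max_{t\le T}F(\eta(t))^2\le C\Di(F)$ for every function $F$ on $\Omega$.
\item[(b)] $\hit(\{g>0\})\ge1/\En(g)$ for every density $g$.
\item[(c)] If $G_m,G_{m-1},\dots,G_k$ is a non-negative submartingale with $G_m>0$, then there is an $\F_k$-measurable density $g$ with $g_i\le G_i/G_m$ for $k\le i\le m$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) Let $M$ and $M'$ be the Dynkin martingales of $F$ for the chain and for its time reversal on $[0,T]$. Outside the jump times,
\[
2F(\eta(t))-2F(\eta(0))=M_t-(M'_T-M'_{T-t}).
\]
Since $\E M_T^2=\E (M'_T)^2\le2\Di(F)$, the claim follows from Doob's inequality.

(b) Expand $g=\sum_J\hat g(J)\prod_{i\in J}\eta_i$ and put $r(J)=\sum_{i\in J}r_i$. The variable $Z=T^{-1}\int_0^Tg(\eta(t))\,dt$ has mean 1, and
\[
\E Z^2=\sum_J\hat g(J)^2\int_0^1\!\!\int_0^1e^{-2r(J)|t-s|}\,ds\,dt\le1+\sum_{J\ne\emptyset}\frac{\hat g(J)^2}{r_{\min J}}=\En(g).
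\]
Hence $\P(Z>0)\ge1/\En(g)$.

(c) Put $g_m=1$ and $g_{i-1}=g_iG_{i-1}/\E(G_{i-1}\mid\F_i)$, with $g_{i-1}=0$ where $g_i=0$. By induction, the denominator is positive where $g_i>0$, and $g_i\le G_i/G_m$. The sequence $(g_i)$ is a martingale, so we may take $g=g_k$.
\end{proof}

\begin{Lem}\label{LH}
Adding $u>0$ to the right-hand sides of all constraints defining $H_T$ increases the maximum by at most $1+\sqrt{2um}$. Also, $0\le H_{2T}-H_T\le3\sqrt{\alpha(2T)}$.
\end{Lem}

\begin{proof}
Let $x$ satisfy the relaxed constraints. Take the largest $i$ with $\sum_{j\ge i}I(x_j)>u$, or $i=1$ if there is none, and replace $x_j$ by 0 for $j\ge i$. The new vector satisfies the original constraints. The loss is at most $1+\sqrt{2um}$, because $\sum_{j>i}x_j^2\le2u$. Applied with $u=\log2$ to an optimal vector for $H_{2T}$, this operation erases all coordinates $j>\alpha(T)$ and leaves a vector admissible for $H_T$. This proves the second claim.
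\end{proof}

Put $X(t)=2(U(t)-\mu(t))$ and $\ell_T=\sum_iTp_ie^{-Tp_i/2}$. Summing over $j$ for each urn separately, we get
\begin{equation}\label{ell}
\sum_{j\ge0}\ell_{2^{-j}T}\le C\sigma_T^2 .
\end{equation}

\begin{Lem}\label{Lrem}
The Poissonised urn scheme and the chains $\eta_i$ can be coupled so that, for all $T>0$, the variable $R_T=\sup_{T/2\le t\le T}|X(t)-S_T(t)|$ satisfies $\E R_T^2\le C\ell_T$.
\end{Lem}

\begin{proof}
Let $Y_i$ be independent centred processes such that $Y_i(t)+2p_i\int^tY_i(s)\,ds$ is a martingale on an interval $J$. Then
\begin{equation}\label{OU}
\E\sup_{t\in J}\Big(\sum_iY_i(t)\Big)^2\le C\sum_i(1+p_i^2|J|^2)\sup_{t\in J}\E Y_i(t)^2 .
\end{equation}
To see this, split $\sum_iY_i$ into its initial value, the integral term and the martingale. Use the Cauchy--Schwarz inequality for the integral. Use Doob's inequality for the martingale, whose total increment is a combination of the two endpoint values and the integral.

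Let $\tilde\eta_i(t)$ be $1$ if urn $i$ is odd at time $t$, and $-1$ otherwise. We realise $\tilde\eta_i$ and $\eta_i$ by resetting both to the same fresh uniform sign at the points of a Poisson process of rate $2p_i$. They agree after the first reset. We have $X-S_T=\sum_iY_i$, where
\[
Y_i(t)=\tilde\eta_i(t)+e^{-2p_it}-\eta_i(t)\one\{i\le m\},\qquad|Y_i(t)|\le2 .
\]
On $[T/2,T]$, $\E Y_i(t)^2$ is at most $2e^{-Tp_i}$ for $i\le m$ and at most $4Tp_i$ for $i>m$. Now apply \eqref{OU}.
\end{proof}

\begin{Lem}\label{Ldep}
Let $\bar u(k)=\E U_k$ and $\Delta_n=2\sup_{t\le2n}|\bar u(\Pi(t))-\mu(t)|$. Then
\[
\E\Delta_n^2\le C+C\sum_{1\le2^j\le4n}2^{-j}\mu(2^j)^2\le C\sigma_n^2 .
\]
Outside an event of probability at most $2e^{-cn}$,
\begin{equation}\label{sand}
\sup_{t\le n/2}\pm X(t)-\Delta_n\le2D_n^\pm\le\sup_{t\le2n}\pm X(t)+\Delta_n .
\end{equation}
\end{Lem}

\begin{proof}
We have $\bar u(k)=\frac12\sum_i(1-(1-2p_i)^k)$. Since $0\le e^{-kx}-(1-x)^k\le x/2$ for $x\in[0,1]$, and at most one $p_i$ exceeds $1/2$, it follows that $|\bar u(k)-\mu(k)|\le2$. The function $\mu$ is increasing and concave, with $0\le\mu(t)\le\min(t,\sigma_t^2)$. Therefore
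\[
|\mu(\Pi(t))-\mu(t)|\le|\Pi(t)-t|\,\mu(t)/t .
\]
Doob's inequality on $[0,1]$ and on each $[2^{j-1},2^j]$ gives the first bound. The second follows from $\mu(2^j)\le\min(2^j,4\sigma_n^2)$ and $\sigma_n\ge1$. Finally, \eqref{sand} holds whenever $\Pi(n/2)\le n\le\Pi(2n)$.
\end{proof}

The chains $-\eta_i$ have the same law as the $\eta_i$, so from now on we treat only the plus sign. The proof of the theorem has four steps. The first three show that
\begin{equation}\label{main}
|\E S_T^*-H_T|\le C\sqrt m ,
\end{equation}
where we may assume $m\ge1$.

\paragraph{Step 1: The optimal profile.}
Put $w_i=\min(m,1+\log r_i)$, a non-increasing sequence in $[1,m]$. Let $H'$ be the maximum of $\sum_ix_i$ over $[0,1]^m$ under the constraints $\sum_{j\ge i}I(x_j)\le w_i$, and let $x$ be a maximiser. As $I\le\log2$, the cap at $m$ has no effect on the problem. Lemma~\ref{LH} then gives $H_T\le H'\le H_T+C\sqrt m$.

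The problem is convex and the zero vector satisfies the constraints strictly. So there are Lagrange multipliers $\nu_i\ge0$, with $\nu_i>0$ only if the $i$th constraint is an equality, such that
\[
x_j=\tanh(1/\tau_j),\qquad\tau_j=\nu_1+\dots+\nu_j .
\]
Here $x_j=1$ if $\tau_j=0$. In particular, $x_j$ is non-increasing in $j$. If $\tau_j>0$, take the largest $i\le j$ with $\nu_i>0$. Then $w_j\le w_i=\sum_{l\ge i}I(x_l)\le mx_i^2\le m/\tau_j^2$. Thus
\begin{equation}\label{tw}
\tau_j^2w_j\le m\quad\text{for all }j.
\end{equation}

We record two summation bounds. If $0=t_0\le t_1\le\dots\le t_k$ and $t_j^2w_j\le9m$, then comparison with $\int t^{-2/3}dt$ gives
\begin{equation}\label{sum1}
\sum_{j\le k}(t_j-t_{j-1})w_j^{1/3}\le3(9m)^{1/3}t_k^{1/3}\le9\sqrt m .
\end{equation}
For $q>0$, the constraints on $x$ give
\begin{equation}\label{sum2}
\sum_{j\ge i}I(x_j)w_j^{-q}\le\int_0^{w_i}\max(1,s)^{-q}\,ds .
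\end{equation}

\paragraph{Step 2: Upper bound.}
For $i$ with $\tau_i>0$ let $M_i(\eta)=\prod_{j\ge i}(1+x_j\eta_j)$. Use \eqref{tilt} for the $j$ with $\tau_j>0$, and $\eta_j\le1=x_j$ for the other $j$. This yields
\begin{equation}\label{dual}
\sum_{j\le m}\eta_j\le H'+\sum_{i:\,\nu_i>0}\nu_i\big(\log M_i(\eta)-w_i\big).
\end{equation}
If $\nu_i>0$, then $w_i\le m\log2<m$, so $r_j\le e^{w_i}$ for all $j\ge i$. Hence
\[
\Di(\sqrt{M_i})=1+\sum_{j\ge i}r_j\Big(1-\sqrt{1-x_j^2}\Big)\le1+e^{w_i}\sum_{j\ge i}x_j^2\le3w_ie^{w_i}.
\]
The maxima $M_i^*=\max_{t\le T}M_i(\eta(t))$ form a submartingale as $i$ decreases. Indeed, at the time when $M_{i+1}$ is largest, the next factor has conditional mean 1. By Doob's inequality and Lemma~\ref{Lhit}(a), for all $l\ge1$ and all $z$,
\[
\P\big(\log M_i^*>z\text{ for some $i$ with }\nu_i>0,\ w_i\le l\big)\le Cle^{l-z}.
\]
Let $Y$ be the largest of the numbers $(\log M_i^*-w_i)_+/w_i^{1/3}$ with $\nu_i>0$, or $0$ if there are none. Grouping the indices according to $l=[w_i]$, we get for $y\ge1$
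\[
\P(Y>y)\le C\sum_{l\ge1}le^{-yl^{1/3}}\le Ce^{-y}.
\]
Now \eqref{dual}, \eqref{tw} and \eqref{sum1} give $\E S_T^*\le H'+9\sqrt m\,\E Y\le H'+C\sqrt m$.

\paragraph{Step 3: Lower bound.}
We lower the profile slightly and confine the log-likelihood to a tube. Let $k$ be the number of indices $j$ with $w_j^{2/3}\ge44$. Put
\[
y_j=x_j(1-22w_j^{-2/3})\ \text{ for }j\le k,\qquad y_j=0\ \text{ for }j>k .
\]
By the Cauchy--Schwarz inequality and \eqref{sum2} with $q=4/3$,
\begin{equation}\label{loss}
\sum_j(x_j-y_j)\le44\sum_jx_jw_j^{-2/3}\le C\sqrt m .
\end{equation}
By convexity of $I$,
\begin{equation}\label{ent}
\sum_{j\ge i}I(y_j)\le w_i-22w_i^{1/3}\qquad(i\le k).
\end{equation}
In this step let $\lambda_j=\artanh y_j$, $\xi_j=\lambda_j(\eta_j-y_j)$, $W_i=\sum_{j>i}\xi_j$ and $\delta_j=20w_j^{1/3}$. Then $|\xi_j|\le2\lambda_j\le\log w_j\le\delta_j/10$. Under the law with density $1+y_j\eta_j$, the variable $\xi_j$ is centred, and by \eqref{tilt} its variance is at most $2I(y_j)$.

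Let $\phi(z)=(1-z^2)_+^2$. For every centred variable $V$ with $|V|\le1/10$,
\[
\E\phi(z+V)\ge e^{-16\E V^2}\phi(z).
\]
For $|z|\ge0.7$ this is Jensen's inequality, since $\phi$ is even and is convex on $[0.6,\infty)$. For $|z|<0.7$ it follows from $\phi(z)>1/4$ and $\phi''\ge-4$. As $\delta_i\ge\delta_{i+1}$, we conclude that
\[
G_m=1,\qquad G_i=\phi(W_i/\delta_{i+1})\prod_{j>i}(1+y_j\eta_j)e^{32I(y_j)/\delta_j^2}\quad(0\le i<m)
\]
is a submartingale. It equals 1 for $i\ge k$. For $i\le k$, by \eqref{tilt}, \eqref{ent} and \eqref{sum2} with $q=2/3$,
\[
G_{i-1}\le\exp\big(\delta_i+w_i-22w_i^{1/3}+w_i^{1/3}\big)=\exp\big(w_i-w_i^{1/3}\big).
\]
Let $g$ be the density constructed in Lemma~\ref{Lhit}(c). Then $\E g_{i-1}^2\le\max G_{i-1}$. Also $1/r_i\le e^{1-w_i}$. Telescoping over each group of indices with $[w_i]=l$ gives $\En(g)\le1+C\sum_le^{-l^{1/3}}\le C$. By Lemma~\ref{Lhit}(b), the set $\{g>0\}$ is hit with probability at least $c$.

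On this set $|W_{j-1}|<\delta_j$ for all $j$. The numbers $t_j=1/\lambda_j$, $j\le k$, are non-decreasing, and by \eqref{tw},
\[
t_j\le2/x_j\le2/\tanh\sqrt{w_j/m}\le3\sqrt{m/w_j}.
\]
Summation by parts and \eqref{sum1} therefore show that on $\{g>0\}$
\[
\sum_{j\le k}(\eta_j-y_j)=\sum_{j\le k}(t_j-t_{j-1})W_{j-1}\ge-180\sqrt m .
\]
The hitting time depends only on the first $k$ chains. At that time the other $m-k$ signs have a non-negative sum with conditional probability at least $1/2$. Together with \eqref{loss}, this gives $\P(S_T^*\ge H'-C\sqrt m)\ge c$. By \eqref{ES} and Chebyshev's inequality, $\E S_T^*\ge H'-C\sqrt m$. This proves \eqref{main}.

\paragraph{Step 4: Return to the urn scheme.}
Take $T=2n$. The variables $V_k=\max_{t\le T}\sum_{i\le k}\eta_i(t)$, $0\le k\le m$, form a submartingale as $k$ increases. Doob's inequality and \eqref{ES} give $\E\max_k(V_k-\E S_T^*)_+^2\le8m$. Covering $(0,T]$ by the intervals $[2^{-j-1}T,2^{-j}T]$, we obtain
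\[
\sup_{t\le T}X(t)\le\max_kV_k+\sup_{j\ge0}R_{2^{-j}T}.
\]
By \eqref{ell}, \eqref{main} and Lemmas \ref{LH} and \ref{Lrem},
\begin{equation}\label{up}
\E\Big(\sup_{t\le2n}X(t)-H_n\Big)_+^2\le C\sigma_n^2 .
\end{equation}

Next let $T\le n$, and let $J\subset[T/2,T]$ be an interval of length $\delta n$. Removing independent centred summands cannot increase the expected maximum, so $\E\max_JS_T\ge\E S^*_{\delta n}$. By \eqref{ES}, \eqref{main} and the same two lemmas,
\begin{equation}\label{low}
\E\Big(H_n-\sup_{t\in J}X(t)\Big)_+^2\le C(\delta)\sigma_n^2 ,
\end{equation}
where $C(\delta)$ depends only on $\delta$. Take $J=[n/4,n/2]$ and combine \eqref{up} and \eqref{low} with Lemma~\ref{Ldep}. The exceptional event in that lemma contributes at most a constant, because $|2D_n^+-H_n|\le2n$. Theorem~\ref{Th1} follows.\qed

\begin{proof}[Proof of Corollary~\ref{Cor}]
By Karamata's theorem, $\sigma_n^2=\int_0^1\alpha(n/u)\,du\sim\alpha(n)\to\infty$. Fix $K>1$ and put $k=\alpha(n/K)\sim\alpha(n)$. For large $n$ the vector $x_i=\sqrt{(\log K)/k}\,\one\{i\le k\}$ is admissible, so $H_n\ge\sqrt{k\log K}$. As $K$ is arbitrary, $H_n/\sigma_n\to\infty$.

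The upper bound for the maximum over $[sn,tn]$ follows from Theorem~\ref{Th1}. For the lower bound apply \eqref{low} and Lemma~\ref{Ldep} with $J=[s'n,t'n]$, where $s<s'<t'<t$ and $s'\ge t'/2$. With probability tending to one, $\Pi$ maps $J$ into $[sn,tn]$.

Finally, suppose the scaled processes are tight along a subsequence. They start from 0, so for every $\epsilon>0$ there is a $\delta>0$ such that their supremum over $[0,\delta]$ is below $\epsilon$ with probability at least $1/2$. By what we have just proved, this forces $H_n/a_n\to0$ along the subsequence. The processes then tend to zero uniformly, in probability.
\end{proof}

\section{Proof of Theorem~\ref{Th2}}

We need two lemmas. The first reduces tightness to estimates for the stationary system, and will also be used for Theorem~\ref{Th3}.

\begin{Lem}\label{Ltr}
Assume \eqref{weib}. Suppose that numbers $Q_T$ satisfy, for some $T_0$ and all $T\ge T_0$,
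\begin{itemize}
\item[(i)] $\P(S_T^*\ge Q_T+yd_T)\le Ce^{-cy}$ for all $y\ge0$;
\item[(ii)] $\P(S_T^*\ge Q_T-Cd_T)\ge c$;
\item[(iii)] $(cj-C)d_T\le Q_T-Q_{2^{-j}T}\le Cjd_T$ for all $j\ge1$ with $2^{-j}T\ge T_0$.
\end{itemize}
Then $(2D_n^\pm-Q_n)/d_n$ is tight.
\end{Lem}

\begin{proof}
Under \eqref{weib},
\begin{equation}\label{alw}
\alpha(T)=(b^{-1}\log T)^{1/\gamma}+O(d_T^2).
\end{equation}
Hence $\alpha(2T)-\alpha(T)\le Cd_T^2$ and $\ell_T\le Cd_T^2$. Also $\mu(t)$ is bounded by a power of $\log t$, so $\Delta_n=O_\P(1)$. It remains to bound the two suprema in \eqref{sand}.

For the upper bound let $T=2n$ and $T_j=2^{-j}T\ge T_0$. On $[T_j/2,T_j]$ we have $X\le S^*_{T_j}+R_{T_j}$. By (i), (iii) and Lemma~\ref{Lrem}, for large $y$ this sum exceeds $Q_T+yd_T$ with probability at most $C(y+j)^{-2}$. These probabilities add up to at most $C/y$. The supremum over $[0,T_0]$ is a fixed finite random variable.

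For the lower bound let $T=n/2$, fix $j\ge2$, and put $T'=2^{-j}T$. Cut $[T/2,T]$ into $K=2^{j-2}$ intervals of length $2T'$. At the start of each interval, launch copies of the chains $\eta_i$, $i\le\alpha(T')$, from fresh uniform signs, using the same resets as in Lemma~\ref{Lrem}. The maxima of the sums of these copies over the second halves of the intervals are $K$ independent copies of $S^*_{T'}$. By (ii), one of them is at least $Q_{T'}-Cd_T$ with probability at least $1-(1-c)^K$.

By \eqref{OU}, on each second half the uniform distance between the sum of the copies and $S_{T'}$ has second moment at most $C\ell_{T'}$. At the time when $S_{T'}$ is largest on $[T/2,T]$, the independent term $S_T-S_{T'}$ has second moment $\alpha(T)-\alpha(T')\le Cjd_T^2$. Using also (iii) and Lemma~\ref{Lrem}, we get
\[
\lim_{y\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{t\le n/2}X(t)<Q_n-yd_n\Big)\le(1-c)^K .
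\]
Now let $j\to\infty$.
\end{proof}

For $0<b\le\log2$, consider the branching random walk in which each particle has one or two children, with mean number $e^b$, and each child receives an independent uniform step $\pm1$. The steps along the ancestral line of a particle of generation $m$, read as $\eta_m,\eta_{m-1},\dots,\eta_1$, form a point of $\Omega$. We call it the \emph{word} of the particle. Let $P(A)$ be the probability that some particle of generation $m$ has its word in $A$.

\begin{Lem}\label{Lbrw}
If $p_i\asymp e^{-bi}$ with $0<b\le\log2$, then $cP(A)\le\hit(A)\le CP(A)$ for all $T$ and all $A\subset\Omega$.
\end{Lem}

\begin{proof}
Let $A\ne\emptyset$, and let $g$ minimise $\En$ among the densities vanishing outside $A$. We show that both probabilities are comparable to $1/\En(g)$.

Lemma~\ref{Lhit}(b) gives $\hit(A)\ge1/\En(g)$. Put $V=1+\sum_i(g_{i-1}-g_i)/r_i$. Perturbing $g$ towards a point mass in $A$ shows that $V\ge\En(g)$ on $A$. In the notation of Lemma~\ref{Lhit}, $\Di(V)=\sum_J(1+2r(J))\hat V(J)^2$. Since $r(J)\le Cr_{\min J}$ for geometric rates, $\Di(V)\le C\En(g)$. Lemma~\ref{Lhit}(a) now gives $\hit(A)\le C/\En(g)$.

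As $r_i\asymp e^{b(m-i)}$, summation by parts shows that for every density $f$,
\[
\En(f)\asymp\widetilde\En(f):=\sum_{i=0}^me^{-b(m-i)}\E f_i^2 .
\]
Let $Z$ be $e^{-bm}$ times the sum of $g$ over the words of the particles of generation $m$. Then $\E Z=1$. Sorting pairs of particles by their last common ancestor gives $\E Z^2\le\widetilde\En(g)$. Hence $P(A)\ge c/\En(g)$.

For the converse, let $P_i(\eta)$ be the probability that a particle whose steps were $\eta_m,\dots,\eta_{i+1}$ has a descendant with word in $A$. Then $P_0=\one_A$, $P_m=P(A)$ and
\[
P_i=e^bs_i-(e^b-1)s_i^2,\qquad s_i=\E(P_{i-1}\mid\F_i).
\]
With the convention $0/0=0$, put $f_m=1$ and $f_{i-1}=f_iP_{i-1}/s_i$. This defines a density $f=f_0$ vanishing outside $A$. The numbers $N_i=e^{-b(m-i)}\E(f_i^2/P_i)$ satisfy
\[
N_i-N_{i-1}=e^{-b(m-i)}\E\Big(\frac{f_i^2}{P_i}-\frac{f_i^2}{e^bs_i}\Big)\ge(e^b-1)e^{-2b}\,e^{-b(m-i)}\E f_i^2 ,
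\]
and $N_0=e^{-bm}\E f_0^2$. Summing, we obtain $1/P(A)=N_m\ge c\widetilde\En(f)\ge c\En(g)$.
\end{proof}

To prove Theorem~\ref{Th2}, let $Q_T$ be twice the deterministic expression in its statement, with $T$ in place of $n$. Condition (iii) of Lemma~\ref{Ltr} is clear, so we check (i) and (ii). Note that $m=b^{-1}\log T+O(1)$ and that $d_T$ is constant. For $b\le\log2$ let $Z_m$ be the maximal position in generation $m$ of the branching random walk. By Lemma~\ref{Lbrw}, $\P(S_T^*\ge z)\asymp\P(Z_m\ge z)$ uniformly in $z$, so it is enough to check (i) and (ii) for $Z_m$.

\paragraph{Case $b<\log2$.}
Here $\lambda=\artanh x$ solves $\lambda\Lambda'(\lambda)-\Lambda(\lambda)=b$, where $\Lambda=\log\cosh$ is the logarithmic moment generating function of a step. The offspring number and the steps are bounded. Under these conditions \cite[Th.~3]{ABR} states that
\[
\E Z_m=xm-\frac3{2\lambda}\log m+O(1),\qquad\P(|Z_m-\E Z_m|\ge y)\le Ce^{-cy}.
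\]
This gives (i) and (ii).

\paragraph{Case $b=\log2$.}
The tree is binary, and $(m-Z_m)/2$ is the minimal displacement of a walk whose steps are $0$ and $1$ with equal probabilities. The zero steps form a critical branching process. By \cite[Th.~1]{Bramson}, the difference between this minimal displacement and $(\log\log m)/\log2$ is tight. So $Z_m-q_m$ is tight, where $q_m=m-2\log_2\log m=Q_T+O(1)$. This gives (ii).

Let $p=\P(Z_m\ge q_m+y)$. The $2^k$ particles of generation $k$ all lie in $[-k,k]$, and $q_{m+k}\le q_m+k$. Therefore
\[
\P(Z_{m+k}<q_{m+k}+y-2k)\le(1-p)^{2^k}.
\]
By tightness, the left-hand side is at least $1/2$ when $y-2k\ge C$. For such $k$ we get $p\le2^{-k}$, which gives (i).

\paragraph{Case $b>\log2$.}
Condition (i) holds because $S_T^*\le m$. For the density $g$ concentrated at $(1,\dots,1)$ we have $\En(g)\le1+C\sum_k2^ke^{-bk}\le C$. So $\P(S_T^*=m)\ge c$ by Lemma~\ref{Lhit}(b), which is (ii).\qed

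\section{Proof of Theorem~\ref{Th3}}

Let $h_i,x_i,\lambda_i$ and $Q_T$ be as in \eqref{Q}, and put
\[
v_i=\lambda_i^2(1-x_i^2),\qquad\rho_i=\frac{\lambda_i}{\lambda_{i+1}}-1,\qquad
\omega_i=\Big(\frac{2\rho_i}{v_i}\Big)^{1/3},\qquad\epsilon_i=\frac{v_i\omega_i^2}2=\frac{\rho_i}{\omega_i}.
\]
Then $Q_T=\sum_i(x_i-a\epsilon_i/\lambda_i)$. The function $I(\tanh\lambda)=\lambda^2/2+O(\lambda^4)$ is even and analytic. So $\log\lambda_i-\frac12\log(2h_i)$ is an analytic function of $h_i$ vanishing at 0. Treating $i$ as a real variable and differentiating twice, we find
\begin{equation}\label{reg}
\begin{gathered}
x_i^2,\ \lambda_i^2,\ v_i=2h_i(1+O(h_i)),\qquad\rho_i=\frac{1-\gamma}{2i}(1+O(h_i)),\\
\omega_i\asymp i^{-\gamma/3},\qquad\omega_{i-1}/\omega_i=1+O(\rho_i).
\end{gathered}
\end{equation}
In particular, $1/\lambda_{m+1}\sim d_T$.

Let $K$ be a real parameter, and put $e_i=a\epsilon_i+K\rho_i$ and $\xi_i=\lambda_i(x_i-\eta_i)$. By \eqref{tilt}, $1+x_i\eta_i=e^{h_i-\xi_i}$. Write $\widehat\E$ for expectation under this density. Under it, $\xi_i$ is centred and has variance $v_i$. Define
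\[
\Op_i\Phi(z)=e^{a\epsilon_i-\rho_iz}\,\widehat\E\,\Phi\big((1+\rho_i)z-e_i+\xi_i\big).
\]
With $f(\zeta)=\Ai(\zeta-a)$, $\chi(\zeta)=2-e^{-3\zeta}$ and a constant $B$, let
\[
\Phi_i(z)=\frac{f(\omega_iz)}{\omega_i}+B\chi(\omega_iz)-e^{-z/2},\qquad
\Psi_i(z)=\Big(\frac{f(\omega_iz)}{\omega_i}-B\chi(\omega_iz)\Big)_+ .
\]
The following lemma is proved in the Appendix.

\begin{Lem}\label{LAi}
There are $B,K_0>0$ with the following property. For every $K$ there is an $i_0$ such that for all $i\ge i_0$ we have $\Phi_i\ge1$ on $[-1,\infty)$, $\Psi_i=0$ on $[-1,0]$, and for all $z\ge0$,
\[
\Op_i\Phi_{i-1}(z)\le e^{K_0\rho_i}\Phi_i(z)-\frac{v_i}{10}e^{-z/2},\qquad
\Op_i\Psi_{i-1}(z)\ge e^{-2K_0\rho_i}\Psi_i(z).
\]
\end{Lem}

We shall use only $K=-K_0$ and $K=5K_0$. Fix an $i_0$ that serves both values and is so large that $2\lambda_i+|e_i|\le1$ for $i\ge i_0$. Let $T$ be so large that $m>i_0$. The proof of the theorem has four steps.

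\paragraph{Step 1: Time spent near a barrier.}
For $y\ge3$ and $i_0\le i\le m$ put
\[
z_i=\lambda_{i+1}\Big(\frac y{\lambda_{m+1}}+\sum_{j=i+1}^m\Big(x_j-\frac{e_j}{\lambda_j}-\eta_j\Big)\Big),\qquad
u_i=\sum_{j=i+1}^mh_j,\qquad q_i=\sum_{j=i+1}^m\rho_j .
\]
Thus $z_i$ is the rescaled distance from $\sum_{j>i}\eta_j$ to a deterministic barrier. It satisfies $z_m=y$ and $z_{i-1}=(1+\rho_i)z_i-e_i+\xi_i$. In particular, $z_{i-1}\ge z_i-1$ when $z_i\ge0$. By \eqref{weib},
\begin{equation}\label{rates}
r_i\asymp e^{u_i},\qquad\sum_{k=i+1}^mr_k\le Ce^{u_i}/h_i .
\end{equation}
The terms $\rho_j/\lambda_j=1/\lambda_{j+1}-1/\lambda_j$ telescope, so
\begin{equation}\label{end}
\sum_{j\le m}\eta_j=Q_T+\frac y{\lambda_{m+1}}-\frac{z_{i_0}}{\lambda_{i_0+1}}+O(d_T),
\end{equation}
uniformly in $y$ and $\eta$. For any function $\Phi$,
\begin{equation}\label{step}
\E\big(e^{u_{i-1}-z_{i-1}}\Phi(z_{i-1})\mid\F_i\big)=e^{K\rho_i}e^{u_i-z_i}\,\Op_i\Phi(z_i).
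\end{equation}
Let $A_i=\{z_j\ge0\text{ for }i\le j\le m\}$ and $N_i=e^{-(K+K_0)q_i+u_i-z_i}\Phi_i(z_i)\one_{A_i}$. By \eqref{step} and Lemma~\ref{LAi},
\[
\E(N_{i-1}\mid\F_i)\le N_i-ch_ie^{-(K+K_0)q_i+u_i-3z_i/2}\one_{A_i}.
\]
Take expectations and sum over $i>i_0$. Since $\Phi_{i_0}\ge1$ and $\Phi_m(y)\le Cy$, we obtain
\begin{equation}\label{green}
\sum_{i=i_0}^mh_ie^{-(K+K_0)q_i}\E\big(e^{u_i-3z_i/2}\one_{A_i}\big)\le CN_m\le Cye^{-y}.
\end{equation}

\paragraph{Step 2: Upper bound for the tail.}
Take $K=-K_0$. Let $z_*=\min_{i_0\le i\le m}z_i$ and $F=\min(1,(2-z_*)_+)$. For $l=0,1,\dots$ let $B_l$ be the event that some $i\in[i_0,m]$ satisfies
\begin{equation}\label{Bl}
[u_i]=l,\qquad z_i\le3,\qquad z_j\ge1\ \text{ for }i\le j\le m .
\end{equation}
We claim that
\begin{equation}\label{DF}
\Di(F)\le C\sum_{l\ge0}e^l\,\P(B_l).
\end{equation}
If $F>0$, then the largest $i$ with $z_i\le3$ satisfies \eqref{Bl} for some $l$. This bounds $\E F^2$. By symmetry, the rest of $\Di(F)$ equals
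\[
\E\sum_kr_k\big(F(\eta^k)-F(\eta)\big)^2\one\{\eta_k=-1\}.
\]
Changing $\eta_k$ from $-1$ to $1$ lowers $z_i$ by $2\lambda_{i+1}\le1$ for $i<k$, and leaves the other $z_i$ unchanged. Suppose it changes $F$. Then $z_*(\eta)>1$, the new minimum is attained at some $i<k$ with $z_i(\eta)\le3$, and $F$ changes by at most $2\lambda_{i+1}$. Let $j=j(\eta)$ be the smallest index with $z_j(\eta)\le3$. Then $k>j$, the change is at most $2\lambda_j$, and $\eta\in B_{[u_j]}$. By \eqref{rates}, the sum over $k$ is at most $4\lambda_j^2\sum_{k>j}r_k\le Ce^{u_j}$. This proves \eqref{DF}.

On $B_l$, let $s$ be the largest index satisfying \eqref{Bl}. It is a stopping time. The increment $z_{i-1}-z_i$ equals $-\lambda_i\eta_i$ plus a term that is $O(h_i)$ as long as $z_i\in[0,4]$. So by Kolmogorov's inequality there is a $c_0\in(0,1)$ such that, with conditional probability at least $1/2$,
\[
z_i\in[0,4]\quad\text{for all }i\in[i_0,s]\text{ with }u_i\le u_s+c_0 .
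\]
The sum of $h_i$ over these indices is at least $\min(c_0,h_{i_0})$. Therefore
\[
e^l\,\P(B_l)\le C\sum_{i:\ l\le u_i<l+2}h_i\E\big(e^{u_i-3z_i/2}\one_{A_i}\big).
\]
With \eqref{DF} and \eqref{green} this gives $\Di(F)\le Cye^{-y}$. Since $F=1$ when $z_{i_0}\le0$, Lemma~\ref{Lhit}(a) and \eqref{end} yield
\begin{equation}\label{tailup}
\P\big(S_T^*\ge Q_T+y/\lambda_{m+1}+Cd_T\big)\le Cye^{-y},\qquad y\ge3 .
\end{equation}

\paragraph{Step 3: Lower bound for the tail.}
Take $K=5K_0$. By \eqref{step} and Lemma~\ref{LAi},
\[
G_i=e^{-3K_0q_i+u_i-z_i}\Psi_i(z_i)\one_{A_i},\qquad i_0\le i\le m,
\]
is a submartingale. The indicator causes no loss, because $\Psi_{i-1}$ vanishes on $[-1,0]$. As $T\to\infty$ we have $\Psi_m(y)\to(f'(0)y-B)_+$, and $f'(0)>0$. So there is a $y_0$ such that $G_m\ge cye^{-y}$ for every $y\ge y_0$ and all $T\ge T_0(y)$.

Let $g$ be the density from Lemma~\ref{Lhit}(c). Summation by parts and \eqref{rates} give
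\[
\En(g)\le1+C\sum_{i=i_0}^mh_ie^{-u_i}\E g_i^2\le1+CG_m^{-2}\sum_{i=i_0}^mh_ie^{-u_i}\E G_i^2 .
\]
For $z\ge0$ we have $\Psi_i(z)^2\le Cz^2\le Ce^{z/2}$. As $K+K_0=6K_0$, the last sum is at most $Cye^{-y}$ by \eqref{green}. Hence $\En(g)\le Ce^y/y$.

On $\{g>0\}$ we have $\Psi_{i_0}(z_{i_0})>0$. This forces $z_{i_0}\le C$, because $f$ vanishes at infinity. Lemma~\ref{Lhit}(b) and \eqref{end} yield
\begin{equation}\label{taillow}
\P\big(S_T^*\ge Q_T+y/\lambda_{m+1}-Cd_T\big)\ge cye^{-y},\qquad y\ge y_0,\ T\ge T_0(y).
\end{equation}

\paragraph{Step 4: Conclusion.}
Conditions (i) and (ii) of Lemma~\ref{Ltr} follow from \eqref{tailup} and \eqref{taillow}. By \eqref{reg}, $x_i-a\epsilon_i/\lambda_i\asymp i^{(\gamma-1)/2}$ for large $i$. By \eqref{alw}, for $T_0\le T'\le T$ the difference $Q_T-Q_{T'}$ is therefore comparable to
\[
(\log T)^{(1+\gamma)/(2\gamma)}-(\log T')^{(1+\gamma)/(2\gamma)}\asymp d_T\log(T/T'),
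\]
up to an additive error $O(d_T)$. This is (iii), and tightness follows.

To see that the scale is exact, take $T=n/2$ and $J=[T/2,T]$. The variable $\max_JS_{T/2}$ has the law of $S_{T/2}^*$. Given the path of $S_{T/2}$, we have $\max_JS_T\ge\max_JS_{T/2}$ with probability at least $1/2$. So \eqref{taillow} gives, for $y\ge y_0$,
\[
\liminf_{n\to\infty}\P\Big(\max_JS_T\ge Q_n+(y-C)d_n\Big)\ge cye^{-y}.
\]
The variable $R_T$ is the supremum of the modulus of a sum of independent centred processes bounded by 2, and $\E R_T^2\le Cd_T^2$. Talagrand's inequality, in the form \cite[Th.~1.1]{KR}, gives
\[
\P(R_T\ge\E R_T+x)\le\exp\big(-cx^2/(d_T^2+x)\big).
\]
Since $d_T\to\infty$, it follows that $\limsup_n\P(R_T>yd_n/2)\le e^{-cy^2}$ for large $y$. This is $o(ye^{-y})$ as $y\to\infty$. Together with \eqref{sand} and $\Delta_n=O_\P(1)$, this proves the second claim of the theorem.

Finally, by \eqref{reg},
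\[
x_i-\frac{a\epsilon_i}{\lambda_i}=\sqrt{2h_i}-\frac{ah_i^{1/3}}{\sqrt{2h_i}}\Big(\frac{1-\gamma}{2i}\Big)^{2/3}+O(h_i^{3/2}).
\]
If $\gamma\le1/2$, then $\sum_{i\le\alpha(n)}h_i^{3/2}=O(d_n)$. Replacing the two main sums by integrals and using \eqref{alw} gives \eqref{explicit}.\qed

\section*{Appendix}

Here we prove Lemma~\ref{LAi}. We drop the index $i$ from $\lambda,v,\rho,\omega,\epsilon,\xi$ and put $\zeta=\omega z\ge0$. We take $i$ so large that $|K|\omega\le1$. Then $|e_i|\le4\epsilon$, and none of the constants below depends on $K$. The prefactor in $\Op_i$ equals $e^{-\epsilon(\zeta-a)}$. Note that $\rho=\epsilon\omega=o(\epsilon)$ and $\epsilon^2=O(\rho)$.

Let $z'=(1+\rho)z-e_i+\xi$. By \eqref{reg}, $\omega_{i-1}z'=\zeta+\omega\xi+O(\rho(1+\zeta))$. Let $\phi$ be either $f$ or $\chi$. On $[-1,\infty)$ the function $\phi$ is bounded and its first three derivatives are $O(e^{-\zeta})$. Since $|\omega\xi|^3\le C\omega^3v=O(\rho)$, Taylor's formula gives
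\begin{equation}\label{taylor}
\widehat\E\,\phi(\omega_{i-1}z')=\phi(\zeta)+\epsilon\phi''(\zeta)+O(\rho),
\end{equation}
uniformly in $z\ge0$. We now treat the three terms of $\Phi_{i-1}$ in turn.

By Airy's equation, $f+\epsilon f''=(1+\epsilon(\zeta-a))f$. Also $e^{-s}(1+s)=1+O(s^2)$ for $s\ge-1$, and $1/\omega_{i-1}-1/\omega=O(\epsilon)$. Hence \eqref{taylor} gives
\begin{equation}\label{a1}
\Op_i\Big[\frac{f(\omega_{i-1}\,\cdot\,)}{\omega_{i-1}}\Big](z)=\frac{f(\zeta)}\omega+O(\epsilon).
\end{equation}

Next, there is a constant $C_1$ such that for large $i$,
\begin{equation}\label{a2}
\Op_i[\chi(\omega_{i-1}\,\cdot\,)](z)\le\chi(\zeta)-\epsilon+C_1\epsilon f(\zeta).
\end{equation}
For $\zeta\ge5$ the left-hand side is at most $e^{-2\epsilon}\chi(\zeta)+O(\rho)$, because $\chi$ is concave. This suffices, since $\chi(\zeta)\ge1$. For $\zeta\le5$ the left-hand side equals $\chi+\epsilon(\chi''-(\zeta-a)\chi)+O(\rho)$. The coefficient of $\epsilon$ is $a-9$ at $\zeta=0$, so it is below $-2$ near 0. On the rest of $[0,5]$ the function $f$ is bounded away from zero. This proves \eqref{a2}.

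Finally, $\widehat\E\,e^{-\xi/2}\ge1+v/10$ for large $i$, and $(1+\zeta)e^{-z/2}$ is bounded. Therefore
\begin{equation}\label{a3}
\Op_i[e^{-\cdot/2}](z)\ge\Big(1+\frac v{10}\Big)e^{-z/2}e^{-C\epsilon(1+\zeta)}\ge\Big(1+\frac v{10}\Big)e^{-z/2}-C\epsilon .
\end{equation}

Choose $B$ so large that $(B-1)\epsilon$ exceeds the sum of the error terms in \eqref{a1} and \eqref{a3}. For $z\in[-1,0]$ and large $i$ we have $-C\le f(\omega z)/\omega\le0$ and $\chi(\omega z)\ge1/2$. For $z\ge0$ we have $f(\omega z)\ge0$ and $\chi(\omega z)\ge1$. So $\Psi_i=0$ on $[-1,0]$ and, after increasing $B$ if necessary, $\Phi_i\ge1$ on $[-1,\infty)$. Put $K_0=BC_1$.

For $z\ge0$ we have $\epsilon f(\zeta)=\rho f(\zeta)/\omega\le\rho\Phi_i(z)$. Thus \eqref{a1}--\eqref{a3} give
\[
\Op_i\Phi_{i-1}(z)\le(1+K_0\rho)\Phi_i(z)-\frac v{10}e^{-z/2},
\]
which implies the first inequality of the lemma. For the second, put $\psi=f(\zeta)/\omega-B\chi(\zeta)$. By \eqref{a1} and \eqref{a2}, for large $i$,
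\[
\Op_i\Psi_{i-1}(z)\ge\psi+\epsilon-K_0\rho\big(\psi+B\chi(\zeta)\big)\ge(1-K_0\rho)\psi .
\]
The left-hand side is also non-negative, and $1-K_0\rho\ge e^{-2K_0\rho}$ for large $i$. The second inequality follows.\qed

\begin{thebibliography}{99}

\bibitem{ABR} L.~Addario-Berry and B.~Reed. Minima in branching random walks. \emph{Ann. Probab.} 37 (2009), 1044--1079.

\bibitem{BK} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004), 481--495.

\bibitem{Bramson} M.~Bramson. Minimal displacement of branching random walk. \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 89--108.

\bibitem{CK} M.~Chebunin and A.~Kovalevskii. Functional central limit theorems for certain statistics in an infinite urn scheme. arXiv:1606.08044.

\bibitem{CZ} M.~Chebunin and S.~Zuyev. Functional central limit theorems for occupancies and missing mass process in infinite urn models. arXiv:1906.10949.

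\bibitem{DE} D.~A.~Darling and P.~Erd\H os. On the recurrence of a certain chain. \emph{Proc. Amer. Math. Soc.} 19 (1968), 336--338.

\bibitem{DW} O.~Durieu and Y.~Wang. From infinite urn schemes to decompositions of self-similar Gaussian processes. arXiv:1508.01506.

\bibitem{GW} J.~Garza and Y.~Wang. A functional central limit theorem for weighted occupancy processes of the Karlin model. arXiv:2412.02160.

\bibitem{IKK} A.~Iksanov, Z.~Kabluchko and V.~Kotelnikova. A functional limit theorem for nested Karlin's occupancy scheme generated by discrete Weibull-like distributions. arXiv:2104.06948.

\bibitem{IK} A.~Iksanov and V.~Kotelnikova. Small counts in nested Karlin's occupancy scheme generated by discrete Weibull-like distributions. arXiv:2203.08918.

\bibitem{Karlin} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17 (1967), 373--401.

\bibitem{KV} C.~Kipnis and S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986), 1--19.

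\bibitem{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33 (2005), 1060--1077.

\bibitem{Lyons} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20 (1992), 2043--2088.

\bibitem{LZ} T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158 (1988), 249--271.

\bibitem{MaZ} P.~Maillard and O.~Zeitouni. Slowdown in branching Brownian motion with inhomogeneous variance. arXiv:1307.3583.

\bibitem{Mallein} B.~Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. arXiv:1307.4496.

\bibitem{MuZ} A.~Muratov and S.~Zuyev. Bit flipping and time to recover. arXiv:1310.1306.

\bibitem{NRR} J.~Nolen, J.-M.~Roquejoffre and L.~Ryzhik. Power-like delay in time inhomogeneous Fisher--KPP equations. \emph{Comm. Partial Differential Equations} 40 (2015), 475--505.

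\bibitem{PP} R.~Pemantle and Y.~Peres. Galton--Watson trees with the same mean have the same polar sets. \emph{Ann. Probab.} 23 (1995), 1102--1124.

\bibitem{SS} O.~Schramm and J.~Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171 (2010), 619--672.

\bibitem{Wang} Y.~Wang. A family of log-correlated Gaussian processes. arXiv:2412.06615.

\end{thebibliography}

\end{document}
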